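# The Fourth Vote: How One Heavier Voter Collapses B-Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** B-privacy measures the budget an adversary needs to buy a weighted vote when bribes can depend only on the published tally. Unequal weights are known to threaten it by making tallies leak ballots. We show that they also threaten it in a second way, which needs very little inequality. We work in the bribery game of Breckenridge et al. with Gaussian utilities, and require the adversary to win in every trembling-hand perfect equilibrium.

Suppose that $n$ voters hold one vote each, one voter holds $h$ votes, all lean against the proposal, and the exact total is published. B-privacy is $\Theta(n)$ for $h=1,2$. It is $\sqrt n$, up to a factor $O(\sqrt{\log n})$, for $h=3$. It is $\Theta(\sqrt{\log n})$ for $4\le h\le n/10$.

The attack behind this collapse extends to arbitrary weights and arbitrary additive noise, provided the winner is announced and the proposal would clearly lose without bribes. Up to a logarithmic factor, it costs the number of large voters plus the ratio of the noise scale $s$ to the largest weight $h$. For the electorate above, with $4\le h\le n/10$ and Laplace noise of scale $s\le hn^{0.99}$, we prove that B-privacy is $\Theta((1+s/h)\sqrt{\log n})$.

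## 1 Introduction

With one vote per person, a published total says little about any individual. Breckenridge et al. [3] showed that weighted totals can reveal a great deal. They introduced *B-privacy*, the budget needed to buy a proposal with bribes conditioned on the tally, and proposed adding noise to raise it.

In their account, weights help the adversary because they make ballots easier to infer. We show that weights can make an election cheap even when the tally hides sincere ballots well.

**Example 1 (Four votes).** Carol has four votes, and $n$ other voters have one each. Only the yes total is published. Under sincere voting, a change in any one ballot moves its distribution by $O(1/\sqrt n)$ in total variation.

Suppose yes needs $m+1$ votes. The adversary offers tiny rewards for a higher total to $m-1$ of the small voters, and tiny rewards for a lower total to the rest. If they comply, the total is $m-1$ or $m+3$, depending on Carol. In neither case can a small voter change the winner, so the tiny rewards suffice. Only Carol needs a real bribe.

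The example describes one equilibrium, and a cheap favorable equilibrium is easy to arrange in almost any election. The difficulty is to remove all the others, including those in which nearly everyone votes sincerely. Two questions follow.

- **Q1. How much inequality in weight lets an adversary win cheaply in every equilibrium?**
- **Q2. How much of the lost protection does noise restore?**

**Stepping over ties.** A small voter is expensive only when a near-tie is plausible. With equal weights, the total cannot pass from losing to winning without visiting a near-tie. A heavier voter, or *whale*, can carry it across in one step. The adversary must make the whale wait until everyone else is in position. It does so with a *canary*: a voter whose bribe is so small that she responds only after all other small voters have responded. The whale needs two votes to clear the tie on both sides, one to cross it, and one to absorb the canary's own vote.

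**Limitations.** We treat binary proposals and, as in [3], voters who care only about the outcome and their payment. The attack relies on exact responses to very small incentives. Our constants are large, so we make no numerical claim about existing DAOs. The lower bounds concern electorates with one whale and identically distributed utilities.

### Contributions

Section 2 discusses earlier work and Section 3 fixes the model. We then give:

- **An attack for arbitrary weights and noise.** On proposals that would clearly lose without bribes, it wins in every equilibrium. The number of small voters enters its cost only through a logarithm (Section 4).
- **A threshold at four votes.** With one whale, B-privacy of the raw tally passes through three regimes as the whale's weight grows. The lower bounds for $h\ge3$ hold for every tally algorithm (Section 5).
- **The value of noise.** For a whale with at least four votes, Laplace noise multiplies B-privacy by $\Theta(1+s/h)$ over a wide range of scales $s$. No other additive noise of that scale does better by more than a constant factor (Section 6).

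Proofs are in Appendix A.

## 2 Related Work

**B-privacy.** Breckenridge et al. [3] define the game we use. They bound the effect of a ballot on the probability of payment, and estimate budgets numerically for heuristic schemes that pay opponents to vote yes. They leave analytic bounds on equilibria open. Our attack lies outside their family of schemes, since it pays many voters to vote no. Recent work studies the margins that differentially private voting rules need [7] and Sybil attacks on DAO voting [2]. Those questions differ from ours.

**Buying non-pivotal voters.** That a voter who is not pivotal can be bought cheaply is well known. Dal Bó [5] obtains costless capture from contracts on individual votes and pivotality. His large promises go unpaid in equilibrium, whereas B-privacy charges for every promise. Morgan and Várdy [10] compare contracts on votes, outcomes and vote shares. Al-Najjar and Smorodinsky [1] bound how many players can be influential. Holmström and Nalebuff [8] study how larger holdings change takeover bids.

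**Winning in every equilibrium.** The closest work is by Louis-Sidois and Musolff [9]. They find the cheapest bribes that pass a proposal in all equilibria of a committee with private costs, equal weights and observable votes. Their cost grows less than proportionally with the committee, as in our $\sqrt n$ bound for public ballots. Ranking agents by unequal offers to remove bad equilibria goes back to Segal [12] and Winter [13]. Following equilibria along a deformation of the game is also standard [4, 6]. To our knowledge, the whale-and-canary scheme and the resulting thresholds are new.

## 3 Voting Framework

Voter $i$ has weight $w_i\ge1$. Let $W$ be the total weight, $h$ the largest weight, and $S$ the weight voting yes. The proposal passes if $S>T:=W/2$. Voter $i$ privately values its rejection at $U_i$. The $U_i$ are independent normal variables with variance 1 and means $|\mu_i|\le1$, which covers the simulations in [3]. A sincere voter votes yes with probability $q_i=\Phi(-\mu_i)$, where $\Phi$ is the standard normal distribution function.

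**Tally algorithms.** The *winner-only* tally publishes the winner, the *raw* tally publishes $S$, and *full disclosure* publishes every ballot. The *corrected noised* tally publishes the winner and $S+\xi$, for independent noise $\xi$. We say the noise has *scale at most $s$* if $\Pr[|\xi|\le s]\ge1/2$. This covers the raw tally ($s=0$) and Laplace noise with parameter $s$. A tally is *aggregate* if its distribution depends on the ballots only through $S$.

**Bribery game.** The adversary commits to amounts $b_i\ge0$ and conditions $f_i$. On output $o$, voter $i$ receives $b_i$ with probability $f_i(o)\in[0,1]$. Randomized conditions are also allowed in [3, Appendix A.1]. The budget is $\sum_i b_i$.

A profile $x$ lists the voters' probabilities of voting yes, and $P(x)$ is the probability that yes wins. The *pivotality* $\Delta_i$ is the probability that voter $i$ decides the winner. The *bribe margin* $\alpha_i$ is the change in her probability of payment when she switches from no to yes. She votes yes when $U_i\Delta_i<b_i\alpha_i$, so an equilibrium satisfies

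$$x_i=\Phi(\theta_i-\mu_i),\qquad \theta_i=b_i\alpha_i/\Delta_i. \tag{1}$$

If $\Delta_i=0\ne b_i\alpha_i$, we read $\theta_i$ as $\pm\infty$. If both vanish, $x_i$ is unrestricted.

**Which equilibrium?** The definition in [3] does not say which equilibrium is played. If the adversary chooses, the raw tally offers no protection whenever $h<W/2$. Paying each voter $\varepsilon S/W$ makes unanimous approval an equilibrium, for any $\varepsilon>0$. We therefore take the reading that is hard for the adversary.

Call $x$ a *$\tau$-equilibrium* if it is an equilibrium of the game in which each ballot is flipped independently with probability $\tau$. Then $x_i=\tau+(1-2\tau)\Phi(\theta_i-\mu_i)$. A *perfect* equilibrium is a limit of $\tau$-equilibria as $\tau\to0$. Perfect equilibria exist by Kakutani's theorem and compactness, and they satisfy (1).

**Definition 1 (B-privacy in every equilibrium).** $B^*$ is the infimum of the budgets of schemes under which $P(x)\ge0.9$ in every perfect equilibrium.

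Perfection only makes our lower bounds stronger. Our sublinear upper bounds hold in all equilibria, so they apply under any rule for selecting one.

## 4 An Attack on Raw and Noised Tallies

> **Key Finding (A1).** If few voters are comparable to the largest and the noise is of the order of her weight, a clearly losing proposal can be bought with a polylogarithmic budget.

### 4.1 Attack setting and methodology

Consider a corrected noised tally of scale at most $s$. We assume that the proposal would clearly lose without bribes: for some $\delta>0$,

$$\sum_i w_iq_i+2h\le(\tfrac12-\delta)W. \tag{2}$$

Set
$$V=W+2s,\qquad \eta=\frac1{1000V},\qquad L=\ln\frac1\eta,\qquad Q=10\sqrt L,\qquad u=\frac h4 .$$
A voter is *large* if her weight exceeds $\min\{u,\ \delta^2W/(2L)\}$, and *small* otherwise. Let $k$ be the number of large voters.

Write $z$ for the published total and $[t]$ for $t$ clipped to $[0,1]$. Let $\phi(z)=[(z+s)/V]$. If the large voters hold more than $T$, the adversary offers each of them $2Q$ with condition $\frac12(\mathbb I[\text{yes wins}]+\phi)$ and stops. Otherwise it proceeds as follows.

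**Roles.** One voter of weight $h$ is the whale, indexed by $0$. The other large voters form $\mathcal K$. List the small voters by decreasing weight and cut the list into three parts.

- The canaries $\mathcal C$ are the longest initial segment whose weight $\gamma$ is at most $u$.
- $\mathcal Y$ is the longest following segment whose weight $y$ satisfies $y+\gamma\le T-u$.
- $\mathcal N$ is the remainder.

The small voters hold at least $T>2h$, and each holds at most $u$. The ordering and the maximality of the segments therefore give $\gamma>u/2$ and $y+\gamma>T-2u$. Hence

$$y+\gamma+u\le T<y+h-u. \tag{3}$$

**Contracts.** Define
$$\psi(z)=\Big[\frac{z-y-h+s}{\gamma+2s}\Big],\qquad \bar\psi(r)=\mathbb E\,\psi(r+\xi),\qquad \lambda=\frac{\gamma}{40(\gamma+2s)}.$$
Let $g$ equal $\psi(z)$ if yes wins, and the constant $\pi=\bar\psi(y+h+\gamma)-\lambda$ if no wins.

| Role | Amount | Condition | Intended vote |
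|---|---|---|---|
| $\mathcal K$ | $2Q$ | $\frac12(\mathbb I[\text{no wins}]+1-\phi)$ | no |
| $\mathcal N$ | $\eta$ | $1-\phi$ | no |
| $\mathcal Y$ | $\eta^{9}$ | $\phi$ | yes |
| $\mathcal C$ | $\eta^{25}$ | $\phi$ | yes |
| Whale | $5Q/\lambda$ | $\frac12g+\frac\lambda4(1-\phi)$ | yes |

### 4.2 Results

**Theorem 2 (Canary attack).** *Assume (2). For every noise distribution of scale at most $s$, this scheme has budget*
$$O\Big(\big(k+s/h\big)\sqrt{\log(W+s)}\Big),$$
*with an absolute implied constant. In every equilibrium, yes wins with probability at least $1-\eta$.*

**Intuition.** The whale loses money on a narrow victory, so she votes no while the canaries are sincere. Then a tie is almost impossible, and even the canaries' bribe takes effect. Conversely, the canaries are the heaviest small voters and the worst paid. They respond only if every other small voter already complies. So the only consistent profiles are those in which everyone complies.

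**Corollary 3 (Power-law weights).** *Fix $0<a<1$ and $\delta>0$. Let $w_i=(n/i)^a$ for $1\le i\le n$, and suppose the expected sincere yes share is at most $1/2-2\delta$. For every noise of scale at most $s\le W$,*
$$B^*=O\big((1+s/n^a)\sqrt{\log n}\big).$$

*Proof.* Here $h=n^a=o(W/L)$. For large $n$, condition (2) holds and $k\le4^{1/a}$. ∎

In this electorate, any coalition with a constant share of the weight has $\Omega(n)$ members. A large *minimum decisive coalition*, the measure of decentralization used in [3], therefore does not ensure high B-privacy.

## 5 B-Privacy with One Whale

Let $E(n,h)$ consist of a whale with integer weight $1\le h\le n/10$ and $n$ voters of weight 1, called *minnows*. All have $\mu_i=1$, so each sincerely votes yes with probability $q=\Phi(-1)\approx0.159$.

**Theorem 4 (Threshold at four votes).** *As $n\to\infty$, uniformly in $h$, the B-privacy $B^*$ of $E(n,h)$ is:*

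| Whale's weight | Winner-only | Raw tally | Full disclosure |
|---|---|---|---|
| $h=1,2$ | $\Theta(n)$ | $\Theta(n)$ | $\Theta(\sqrt n)$ |
| $h=3$ | $\Theta(n)$ | $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$ | $\Theta(\sqrt n)$ |
| $4\le h\le n/10$ | $\Theta(n)$ | $\Theta(\sqrt{\log n})$ | $\Theta(\sqrt{\log n})$ |

*The lower bounds in the last column hold for every tally algorithm. For $h\le2$, the bound $\Omega(n)$ holds for every aggregate tally.*

**Intuition.** Raise the minnows' bribes gradually from zero. Some connected set of equilibria leads from defeat to victory, and it contains a point where the outcome is a coin toss. If the budget is small, near-ties must be unlikely there. This confines the minnows' total to a window of $h-2$ integers.

For $h\le2$ the window is empty. For $h=3$ it is a single integer, so the whale must react to a minute change in the minnows' behavior. A whale paid $b$ can react to changes of order $1/b$, and the minnows then cost about $n/b$. The sum is smallest at $b=\sqrt n$. For $h\ge4$ there is room for a canary.

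The case $h=1$ also shows that the term $k$ cannot be dropped from Theorem 2.

> **Key Finding (B1).** In $E(n,h)$ with $h\le2$, publishing the exact total is as safe as publishing only the winner, up to a constant factor. With $h\ge4$, it is no safer than publishing every ballot, up to a constant factor.

## 6 Noised Tally Algorithms

Theorem 2 allows noise to raise the cost only in proportion to $s/h$. Laplace noise attains this rate.

**Theorem 5 (Value of noise).** *Fix $0<\epsilon<1$. Let $4\le h\le n/10$ and $0<s\le hn^{1-\epsilon}$. For $E(n,h)$ and the corrected noised tally with Laplace parameter $s$,*
$$B^*=\Theta\big((1+s/h)\sqrt{\log n}\big),$$
*with constants depending only on $\epsilon$. The upper bound holds for every noise distribution of scale at most $s$.*

**Intuition.** The whale must be held at no while the minnows approach the tie, and released once they have moved by about $h$. Under Laplace noise, that movement changes her incentive by only $O(h/s)$ per unit of bribe.

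**Guidance for DAOs.** In this electorate, the *relative* B-privacy of [3], the ratio to full disclosure, is $\Theta(1+s/h)$. For fixed $\varepsilon\le1$, the choice $s=h/\varepsilon$ makes the noised total $\varepsilon$-differentially private. It yields B-privacy $\Theta(\sqrt{\log n}/\varepsilon)$, against $\Theta(n)$ for the winner-only tally. If the whale holds a fixed share of the weight, however small, every noise of scale at most $W$ leaves B-privacy at $O(\sqrt{\log n})$.

## 7 Conclusion

Unequal weights let an adversary move the total across the threshold while small voters almost never face a tie. In the electorate $E(n,h)$, four votes are necessary and sufficient for this to reduce B-privacy of the raw tally to a polylogarithmic level. Three questions remain.

- **Three votes.** Our raw-tally bounds for $h=3$ differ by a factor $\sqrt{\log n}$.
- **Many heavier voters.** We do not know how B-privacy behaves when many voters have weights between one and four.
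- **Inattentive voters.** It would be useful to know how the threshold moves when voters ignore very small incentives.

## A Additional Theorems and Proofs

A subscript $-i$ means that voter $i$ is omitted from a sum. Thus $i$ is pivotal when $T-w_i<S_{-i}\le T$.

### A.1 Comparing pivotalities

**Lemma 6.** *If $i\ne j$ and $w_i\ge w_j$, then $\Delta_i\ge\min(x_j,1-x_j)\,\Delta_j$.*

*Proof.* Let $R$ be the yes weight of the other voters. Voter $j$ can be pivotal only on one of the events
$$E_0=\{T-w_j<R\le T\},\qquad E_1=\{T-w_i-w_j<R\le T-w_i\}.$$
On $E_0$, voter $i$ is pivotal if $j$ votes no. On $E_1$, she is pivotal if $j$ votes yes. So $\Delta_i\ge(1-x_j)\Pr[E_0]+x_j\Pr[E_1]$, while $\Delta_j\le\Pr[E_0]+\Pr[E_1]$. ∎

### A.2 Proof of Theorem 2

There are at most $W$ voters, and $W\eta\le10^{-3}$. Condition (2) gives $W>4$. Hence $Q\le1/\eta$ and $\Phi(1-Q)\le e^{-81L/2}\le\eta^{40}$.

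Let $e_i$ be the probability that voter $i$ departs from her intended vote. Call her *frozen* if $e_i\le\eta^{40}$. This holds whenever $|\theta_i|\ge Q$ with the intended sign.

Both $\phi$ and $\psi$ are nondecreasing, and $|\xi|\le s$ with probability at least $1/2$. On that event, neither function is clipped in the ranges used next. So every voter's bribe margin under $\phi$ is at least $1/(2V)=500\eta$, and

$$\bar\psi(y+h+t)-\pi\le\lambda-20\lambda(1-t/\gamma)\qquad(0\le t\le\gamma). \tag{4}$$

Taking $t=0$ shows $\pi\ge0$, so all conditions take values in $[0,1]$. Also $\lambda\ge25\eta$ and $1/\lambda\le40(1+16s/h)$. The latter gives the stated budget, since the small voters cost less than 1 in total.

A voter offered $2Q$ has a margin of the intended sign and of size at least $\Delta_i/2+250\eta$, so she is frozen. This settles the case in which the large voters hold more than $T$. In the other case it shows that $\mathcal K$ is frozen.

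Fix an equilibrium. Each small voter's margin has the intended sign and size at least $500\eta$. Thus $1-e_i\ge\Phi(-1)>1/7$, and

$$\Delta_i\le\eta^2b_i\quad\Longrightarrow\quad i\text{ is frozen}. \tag{5}$$

Call $j\in\mathcal N\cup\mathcal Y$ *loose* if $e_j>\eta^3b_j$. A loose voter is not frozen, so $\Delta_j>\eta^2b_j$. She also has $\min(x_j,1-x_j)\ge e_j/7\ge\eta^4b_j$. By Lemma 6, every voter $i$ in an earlier segment has $\Delta_i\ge\eta^6b_j^2$. The amounts satisfy $b_i\le\eta^7b_j^2$, so $|\theta_i|\le\eta$. We conclude:

$$\text{if $j$ is loose, then }|x_i-q_i|\le\eta\text{ for every $i$ in an earlier segment.} \tag{6}$$

**Step 1: no voter in $\mathcal N$ is loose.** Suppose $j\in\mathcal N$ is loose. Voters in $\mathcal N$ have $x_i\le q_i$. By (6) and (2), the small voters' yes weight has mean at most $T-\delta W-2h+\eta W$.

For $j$ to be pivotal, either a voter in $\mathcal K$ votes yes or this weight exceeds $T-h-u$. The latter is a deviation of at least $\delta W$. The small voters' squared weights sum to at most $\delta^2W^2/(2L)$, so Hoeffding's inequality bounds its probability by $e^{-4L}=\eta^4$. Hence $\Delta_j\le\eta^4+W\eta^{40}\le\eta^3$. By (5), $j$ is frozen, a contradiction.

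Let $D$ be the event that someone in $\mathcal N\cup\mathcal K$ votes yes. We now know that $\Pr[D]\le W\eta^4\le\eta^3/1000$.

**Step 2: some canary has $x_i>q_i+\eta$.** Suppose not. Then the canaries' yes weight $Z$ has mean at most $0.9\gamma$. Let $v$ be the weight in $\mathcal Y$ that votes no.

Outside $D$, we have $S_{-0}=y-v+Z\le T$. A switch by the whale to yes therefore changes the expectation of $g$ by
$$\mathbb I[\text{whale is pivotal}]\cdot\big(\bar\psi(y-v+Z+h)-\pi\big).$$
Condition on $v$ and on the complement of $D$. Both are independent of $Z$.

- If $v\le u$, the whale is always pivotal by (3). By monotonicity and (4), the change has mean at most $-\lambda$.
- If $v>u$, then $Z\le v$. By (4) with $t=0$, the change is at most $-\lambda$ whenever the whale is pivotal.

So the whale's margin under $g$ is at most $-\lambda\Delta_0+2\Pr[D]$, and
$$\alpha_0\le-\tfrac12\lambda\Delta_0+\Pr[D]-125\lambda\eta<-\tfrac12\lambda\Delta_0 .$$
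It follows that $\theta_0\le-Q$ and $x_0\le\eta^{40}$.

By (3), a small voter can be pivotal only if the whale or someone else in $\mathcal N\cup\mathcal K$ votes yes. Voters in $\mathcal N$ therefore have $\Delta_j\le\eta^3$, and are frozen by (5). Canaries then have $\Delta_i\le W\eta^{40}\le\eta^{27}$, so they are frozen too. This contradicts $\mathbb EZ\le0.9\gamma$.

**Step 3: all small voters are frozen.** By Step 2 and (6), no voter in $\mathcal Y$ is loose. By (3), a small voter is not pivotal if the other members of $\mathcal K\cup\mathcal N\cup\mathcal Y$ vote as intended. This holds whatever the whale and the canaries do. So each small voter has
$$\Delta_i\le\sum_{j\in\mathcal K\cup\mathcal N\cup\mathcal Y}e_j .$$
Apply (5) three times. The sum is at most $W\eta^4\le\eta^3$, which freezes $\mathcal N$. It is then at most $W\eta^{12}\le\eta^{11}$, which freezes $\mathcal Y$. It is then at most $W\eta^{40}\le\eta^{27}$, which freezes $\mathcal C$.

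**Step 4: the whale votes yes.** With probability at least $1-\eta^{39}$, all other voters vote as intended and $S_{-0}=y+\gamma$. In that case a switch by the whale raises the expectation of $g$ by exactly $\lambda$. Thus
$$\alpha_0\ge\tfrac12(\lambda-2\eta^{39})-\lambda/4\ge\lambda/5,$$
and $\theta_0\ge Q$. Everyone is frozen, so $S=y+\gamma+h>T$ with probability at least $1-\eta$. ∎

### A.3 Upper bounds in Theorems 4 and 5

From here on, the electorate is $E(n,h)$ and $n$ is large. Let $m=\lfloor(n+h)/2\rfloor$, so yes wins when $S\ge m+1$. Let $M$ count the minnows voting yes, and put $p_j=\Pr[M=j]$. We use the standard fact that a sum of independent Bernoulli variables has a log-concave distribution supported on an interval [11].

**The bound $O(n)$.** Pay each minnow 3 if yes wins. In every perfect equilibrium, each minnow has $x_i=\Phi(2)>0.97$, so $P\to1$. This scheme is available under every tally that reveals the winner.

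**Full disclosure, $h\le3$.** Pay each minnow $A/\sqrt n$ for voting yes, where $A$ is a large constant. Then each minnow has $x_i\ge q$. Suppose more than $n/10$ minnows had $x_i\le0.9$. Every $M_{-i}$ would have variance $\Omega(n)$, so $\Delta_i=O(1/\sqrt n)$ by the Berry–Esseen theorem. For large $A$, this gives $x_i>0.9$ for all minnows, a contradiction. Hence $\mathbb EM\ge0.81n$ and $P\to1$.

**The case $h\ge4$.** Condition (2) holds with $\delta=0.15$. For $s\le n^2$, we have $k=1$ and $\log(W+s)=O(\log n)$. Theorem 2 gives the upper bound in Theorem 5 and the bound for the raw tally. The latter implies the bound for full disclosure.

**Raw tally, $h=3$.** Take $\eta$ and $Q$ as in Section 4 with $s=0$. Put $\sigma=n^{-1/2}$ and $\kappa=400Q\sigma$. Let $\mathcal Y$ consist of $m-1$ minnows and $\mathcal N$ of the rest. Offer expected payments
$$\eta^9\frac SW+\kappa\,\mathbb I[S\ge m+2]\ \text{ to }\mathcal Y,\qquad \eta\Big(1-\frac SW\Big)+\kappa\Big(1-\Big[\frac{S-m+1}4\Big]\Big)\ \text{ to }\mathcal N.$$
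The linear terms alone ensure that a voter in $\mathcal N$ is frozen at no if $\Delta_j\le\eta^3$. They likewise ensure that a voter in $\mathcal Y$ is frozen at yes if $\Delta_i\le\eta^{11}$.

Offer the whale $b_0=2Q/\sigma$, with $f_0(0)=f_0(1)=f_0(2)=1/2$ and
$$f_0(r+3)-f_0(r)=\begin{cases}\sigma&r=m-1,\\-1/4&r\in\{m-2,m\},\\-\eta&\text{otherwise.}\end{cases}$$
Then $f_0$ takes values in $[0,1]$, and the budget is $O(\sqrt{n\log n})$. We have
$$\Delta_0=p_{m-2}+p_{m-1}+p_m,\qquad \alpha_0=\sigma p_{m-1}-\tfrac14(p_{m-2}+p_m)-\eta(1-\Delta_0).$$
If all minnows are frozen, then $\alpha_0\ge\sigma/2$, so $\theta_0\ge Q$ and $P\ge0.9$. It suffices to show that all minnows are frozen in any equilibrium with $P<0.9$.

*Case 1: $\theta_0>-Q$.* Then $\Delta_0>0$ and $\alpha_0>-\sigma\Delta_0/2$. This gives $p_{m-2}+p_m\le6\sigma\Delta_0$, and so $p_{m-2}+p_m\le12\sigma p_{m-1}$. By log-concavity both tails decay geometrically, and $\Pr[M\ne m-1]\le24\sigma$.

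For $j\in\mathcal N$, we have $x_j\le q$. Hence $\Pr[M_{-j}=m-1]\ge p_{m-1}-x_j\ge1/2$, and $\Delta_j\le2(p_{m-3}+p_m)\le48\sigma$. Voting yes lowers her expected payment by at least $\kappa/8\ge Q\Delta_j$, so she is frozen.

It follows that all of $\mathcal Y$ votes yes with probability at least $0.9$. For $i\in\mathcal Y$ we get $\Pr[M_{-i}=m-2]\ge1/2$ and
$$\Delta_i\le x_0p_{m-2}/x_i+\eta^{39}\le48\sigma x_0+\eta^{39}.$$
Voting yes raises her expected payment by at least $\eta^{10}+\kappa x_0/2\ge Q\Delta_i$. She is frozen too.

*Case 2: $\theta_0\le-Q$.* Then $x_0\le\eta^{40}$. Suppose some $j\in\mathcal N$ has $x_j>\eta^4$. Then $\Delta_j>\eta^3$, and Lemma 6 gives $\Delta_i\ge\eta^7$ for all $i\in\mathcal Y$.

Each such $i$ has $\Pr[M_{-i}=m+1]\le40\Pr[M_{-i}=m]$. Otherwise log-concavity would give $\Pr[M_{-i}\le m]\le1/39$, and so $P\ge0.9$. Since also $\Delta_i\ge\frac12\Pr[M_{-i}=m]$,
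$$\theta_i=\frac{\eta^9/W+\kappa\Pr[S_{-i}=m+1]}{\Delta_i}\le\eta^2+\kappa(\eta^{33}+80)=o(1).$$
Thus $\mathbb EM\le0.2n$. Hoeffding's inequality gives $\Delta_j\le e^{-\Omega(n)}\le\eta^3$, a contradiction.

So $x_j\le\eta^4$ throughout $\mathcal N$. A minnow is pivotal only if the whale or another member of $\mathcal N$ votes yes. This gives $\Delta_j\le\eta^3$ and freezes $\mathcal N$. It then gives $\Delta_i\le\eta^{11}$ and freezes $\mathcal Y$. ∎

### A.4 A connected set of equilibria

Fix any tally algorithm, and a scheme of budget $B$ that achieves $P\ge0.9$ in every perfect equilibrium.

We use **Browder's theorem** [4]. Let $X\subset\mathbb R^d$ be nonempty, compact and convex, and let $H:[0,1]\times X\to X$ be continuous. Then $\{(t,x):H(t,x)=x\}$ has a compact connected subset that meets both $t=0$ and $t=1$.

**Lemma 7.** *There are $0<\tau\le10^{-3}$ and a compact connected set $\Gamma$ of profiles with the following properties.*

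1. *Each $x\in\Gamma$ is a $\tau$-equilibrium once the minnows' amounts are multiplied by some $t\in[0,1]$. The whale's contract is unchanged.*
2. *$\Gamma$ contains a point with $P\le\Pr[M>m-h]<0.3$, and a point with $\Pr[M>m-h]\ge P>0.8$.*

*Proof.* By compactness, for small $\tau$ every $\tau$-equilibrium of the scheme has $P>0.8$. On $X=[\tau,1-\tau]^{n+1}$, all $\alpha_i$ and $\Delta_i$ are continuous and $\Delta_i>0$. Apply Browder's theorem to the map with coordinates $\tau+(1-2\tau)\Phi(\theta_i-1)$, where the minnows' amounts are scaled by $t$. Project the resulting set onto $X$.

At $t=0$, each minnow has $x_i\le0.16$, so $\Pr[M>m-h]=e^{-\Omega(n)}$. The inequality $P\le\Pr[M>m-h]$ holds at every profile. ∎

For $x\in\Gamma$, put $p^*=\max_jp_j$. Chebyshev's inequality gives $p^*\ge1/(4\sqrt n)$. We also have

$$p_j\ge p^*\min\{\Pr[M\le j],\ \Pr[M\ge j]\}. \tag{7}$$

Indeed, by log-concavity, $\Pr[M\le j]/p_j$ is nondecreasing in $j$, and it is at most $1/p^*$ at a mode. This proves (7) to the left of the mode. The other side is symmetric.

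Define the probability of a near-tie and its normalized version by
$$\rho=\Pr\big[S\in\{m,m+1\}\big]=x_0(p_{m-h}+p_{m-h+1})+(1-x_0)(p_m+p_{m+1}),\qquad\beta=\rho/p^*.$$

**Lemma 8 (Near-ties are expensive).** *On $\Gamma$, we have $\rho=O(B/n+e^{-n/50})$ and $\beta=O(B/\sqrt n+e^{-n/60})$. For an aggregate tally, $\beta=O(B/n+e^{-n/60})$.*

*Proof.* All sums and maxima range over minnows. If $S=m+1$, at least $0.45n$ minnows vote yes, and each of them is pivotal. If $S=m$, the same holds for the minnows voting no. So $\sum_i\Delta_i\ge0.45n\rho$.

Let $I=\{i:x_i\notin[0.1,0.25]\}$. Since $|x_i-q|\le\tau+0.4|\theta_i|$, members of $I$ have $|\theta_i|\ge0.1$. Hence
$$\Sigma:=\sum_{i\in I}\Delta_i\le10B\max_i|\alpha_i| .$$
By Hoeffding's inequality, at most $0.35n$ minnows outside $I$ vote yes, except with probability $e^{-n/50}$. Now $x_i\Delta_i=\Pr[i\text{ votes yes and }S=m+1]$, so
$$\Sigma\ge0.1n\big(\Pr[S=m+1]-e^{-n/50}\big),\qquad \sum_{i\notin I}\Delta_i\le10\sum_ix_i\Delta_i\le10n\Pr[S=m+1].$$
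Together these give $0.45n\rho\le101\Sigma+10ne^{-n/50}$. The first two claims follow from $|\alpha_i|\le1$ and $p^*\ge1/(4\sqrt n)$.

For an aggregate tally, $|\alpha_i|$ is at most the total variation distance between $M_{-i}$ and $M_{-i}+1$. By unimodality, that distance equals $\max_j\Pr[M_{-i}=j]$, which is at most $2p^*$. This gives the last claim. ∎

**Lemma 9 (The window).** *If $x\in\Gamma$ has $0.3\le P\le0.7$ and $\beta\le0.01$, then*
$$|x_0-P|\le4\beta,\qquad \Pr[M\le m-h+1]+\Pr[M\ge m]\le16\beta .$$

*Proof.* Call the two probabilities $A_-$ and $A_+$. We have $\Pr[M\ge m-h+1]\ge P\ge0.3$ and $\Pr[M\le m]\ge1-P\ge0.3$. By (7), $p_{m-h+1}\ge0.3p^*A_-$ and $p_m\ge0.3p^*A_+$. Therefore
$$x_0A_-+(1-x_0)A_+\le4\beta .$$
The first claim follows because $P-x_0=(1-x_0)\Pr[M>m]-x_0\Pr[M\le m-h]$. It places $x_0$ in $[1/4,3/4]$, which gives the second. ∎

### A.5 Lower bounds in Theorems 4 and 5

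**Winner-only tally.** Here $|\alpha_i|\le\Delta_i$, so $x_i\le q+b_i$ in every perfect equilibrium. If $B\le0.1n$, then $\mathbb EM\le0.26n$. Victory requires $M\ge0.45n$, so Markov's inequality gives $P<0.6$. Hence $B=\Omega(n)$.

**The case $h\le2$.** By connectedness, some point of $\Gamma$ has $P=1/2$. The two probabilities in Lemma 9 sum to at least 1, so $\beta>0.01$ there. Lemma 8 gives $B=\Omega(\sqrt n)$ for every tally, and $B=\Omega(n)$ for aggregate tallies.

**The case $h=3$.** Suppose $B\le c\sqrt n$ for a sufficiently small absolute constant $c$. By Lemma 8, $\beta\le0.01$ on $\Gamma$. Let $\Gamma_0=\{x\in\Gamma:0.3\le P\le0.7\}$.

On $\Gamma_0$, Lemma 9 gives $\zeta:=1-p_{m-1}\le16\beta$. So $p^*\ge1/2$ and $\beta\le2\rho$. By Lemma 8, $\zeta=O(B/n+e^{-n/50})$. Moreover,
$$\prod_{i=1}^n|1-2x_i|=\big|\mathbb E(-1)^M\big|\ge1-2\zeta>0 .$$
Thus no minnow has $x_i=1/2$, and the vector $\hat x$ of the minnows' likelier ballots is locally constant on $\Gamma_0$. The minnows cast exactly $\hat x$ with probability
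$$\prod_i\max(x_i,1-x_i)\ge\prod_i|1-2x_i|\ge1-2\zeta .$$

Let $J(\hat x)$ be the whale's bribe margin when they do. Then $|\alpha_0-J(\hat x)|\le4\zeta$ and $\Delta_0\ge1-\zeta$, so $|\theta_0-b_0J(\hat x)|\le6B\zeta$. Put $F(x)=\Phi(b_0J(\hat x)-1)$. This function is locally constant on $\Gamma_0$. For small $c$,
$$|P-F|\le4\beta+\tau+6B\zeta\le0.1\quad\text{on }\Gamma_0 .$$
Consider the two subsets of $\Gamma$
$$\{P\le0.3\}\cup\{x\in\Gamma_0:F\le\tfrac12\},\qquad \{P\ge0.7\}\cup\{x\in\Gamma_0:F>\tfrac12\}.$$
They are closed and cover $\Gamma$. They are disjoint by the last estimate, and nonempty by Lemma 7. This contradicts connectedness. Hence $B=\Omega(\sqrt n)$ for every tally.

**The case $h\ge4$.** Suppose first that $\beta\le n^{-a}$ throughout $\Gamma$, for a constant $a>0$. By Lemma 7, some $x'\in\Gamma$ has $\Pr[M>m-h]=1/2$. At $x'$, inequality (7) gives
$$p_{m-h}\ge p^*/2,\qquad p_{m+1}\ge p^*\Pr[M>m].$$
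By the definition of $\beta$, we get $x_0\le2\beta$ and then $\Pr[M>m]\le2\beta$. So $\Delta_0=1/2-\Pr[M>m]\ge1/4$. Also $\Phi(\theta_0-1)\le2x_0\le4n^{-a}$. For some $c_a>0$, we therefore have

$$\Delta_0\ge1/4\quad\text{and}\quad\theta_0\le-c_a\sqrt{\log n}\qquad\text{at }x'. \tag{8}$$

Since $|\theta_0|\le b_0/\Delta_0$, this forces $b_0=\Omega(\sqrt{\log n})$.

For any tally, either $B\ge n^{1/4}$ or Lemma 8 gives $\beta\le n^{-1/5}$ on $\Gamma$. In both cases $B=\Omega(\sqrt{\log n})$. This completes the proof of Theorem 4. ∎

**Laplace noise.** If $B\ge n^{1-\epsilon/2}$, the lower bound in Theorem 5 already holds. Otherwise, as the tally is aggregate, Lemma 8 gives $\beta\le n^{-\epsilon/3}$ on $\Gamma$, and (8) applies.

Take a second point $x''\in\Gamma$ with $P=1/2$. By Lemma 9, it has $\Delta_0\ge1/4$ and $x_0\ge0.46$. In particular, $\theta_0\ge0$ there.

Let $g_1(r)=\mathbb Ef_0(\text{yes},r+\xi)$ and $g_0(r)=\mathbb Ef_0(\text{no},r+\xi)$. Shifting a Laplace variable by $t$ moves its law by at most $|t|/(2s)$ in total variation. So both functions are $1/(2s)$-Lipschitz. Put $J=g_1(m)-g_0(m)$, and condition on $M$.

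- If the whale is not pivotal, her switch changes her probability of payment by at most $h/(2s)$.
- If she is pivotal, then $m-h<M\le m$. The change is $g_1(M+h)-g_0(M)$, which is within $h/s$ of $J$.

Hence $|\alpha_0-J\Delta_0|\le h/s$ at every profile. At both $x'$ and $x''$, this gives $|\theta_0-b_0J|\le4b_0h/s$. Comparing the two points,
$$8b_0h/s\ge c_{\epsilon/3}\sqrt{\log n}.$$
Together with $b_0=\Omega(\sqrt{\log n})$, this yields $B=\Omega\big((1+s/h)\sqrt{\log n}\big)$ and proves Theorem 5. ∎
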